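# When Can Sensor Noise Reverse Mechanistic Causality? A Sharp Threshold for Drivers with Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one signal drives another, with a delay, through an arbitrary nonlinear mechanism whose latent inputs are independent of the driver. Both signals are recorded by unknown noisy sensors. Can a mechanism running in the opposite direction produce exactly the same law of the records? We study drivers whose memory fades like $\lambda^k$ and sensors whose inversion over $k$ samples costs at most a multiple of $\rho^k$. Each explanation then has an exponent $\alpha=\log(1/\lambda)/\log\rho$. If $\sqrt{\alpha_1}+\sqrt{\alpha_2}>1$ and one driver has a trivial remote past, opposite explanations exist only for independent records. This needs no linearity, genericity or stationarity. The threshold is sharp: whenever $\sqrt{\alpha_1}+\sqrt{\alpha_2}<1$, we construct dependent, stationary, ergodic, real-valued records that have both explanations. For stationary finite-valued drivers with memoryless sensors and records of finite Hankel rank, any positive exponents exclude reversal. We also treat additive noise on polynomial autoregressive drivers and give a consistent test for finite alphabets.

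## I. Introduction

### A. Background and Motivation

Liu, Huang, Li, Yang and Mei [1] call $\theta$ a *mechanistic cause* of $\psi$ when some dynamical system, possibly with latent inputs, has input $\theta$ and output $\psi$. Their BeCaus test recovers this relation from exact data for a class of linear time-invariant systems. They leave open the noisy, nonlinear and delayed cases.

Before designing a test for these cases, one must know whether the direction is still present in the data. Sensor noise destroys the rank deficiencies used in [1]. It also destroys one-way predictability, because the effect carries information about the cause that the cause's own sensor has missed.

This paper finds the boundary between preservation and loss of the direction. It depends on a competition between the memory of the drivers and the noise of their sensors.

### B. Literature Review

*Granger causality under noise:* Measurement error creates spurious feedback in the sense of Granger and Sims [2], [3]; see [4]–[6]. Time reversal has been analyzed as a remedy for linear autoregressions [7], and the effect of noise on nonlinear cross mapping has been studied numerically [8]. These works concern particular criteria. Our question is whether any criterion can succeed.

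*Errors in variables:* For linear systems, causality of the transfer function constrains the cross-spectrum, which independent sensor noise leaves unchanged [9], [10]. These are the closest precedents for our positive results. Identification of linear non-Gaussian autoregressions with hidden components is treated in [11]. Inverting a measurement channel, as we do, is the effect restoration of [12]. We know of no earlier threshold for unrestricted mechanisms.

*Tools:* Our drivers are chains with complete connections [13]. The threshold comes from an inequality for Wall's chain sequences [14]. The counterexample borrows three general ideas: kernels built on many scales [15], repairing an error at a new scale [16], and polymer expansions [17].

### C. Statement of Contributions

Firstly, we prove that $\sqrt{\alpha_1}+\sqrt{\alpha_2}>1$ excludes opposite explanations of dependent records, provided one is delayed and one driver has a trivial remote past (Theorem 2). For equal parameters the condition is $\lambda^4\rho<1$.

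Secondly, we prove that reversal occurs everywhere below this curve, even for stationary ergodic records and independent sensor outliers (Theorem 3).

Thirdly, we identify settings in which the noise level is irrelevant: finite-order records with finite-valued drivers (Theorem 4), and polynomial autoregressive drivers under additive noise (Theorem 5). Corollary 6 gives a consistent test for finite alphabets above the threshold.

### D. Organization

Section II fixes notation, and Section III states the problem. Section IV contains the results and proofs. Section V compares them with Granger causality, and Section VI concludes.

## II. Notations, Definitions, and Preliminaries

### A. Basic Notations

Processes are indexed by $\mathbb Z$ and take values in standard Borel spaces. A *window* $I$ is a finite interval of $\mathbb Z$ with $|I|$ elements. We write $\theta_I$, $\theta_{\le t}$ and $\theta_{<t}$ for restrictions of a process. A *local* function is a bounded measurable function of one window, and $\|\cdot\|$ is the supremum norm.

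### B. Drivers with Fading Memory

Let $g_t(\cdot\mid p)$ be a version, defined for every past $p$, of the law of $\theta(t)$ given $\theta_{<t}=p$. For a function $\varphi$ of $\theta_{\le t}$, let $g_t\varphi$ be the function of $\theta_{<t}$ obtained by integrating out $\theta(t)$.

The process has *memory rate* $\lambda<1$ if, for some $C$ and all $t,k$,

$$\|g_t(\cdot\mid p)-g_t(\cdot\mid \tilde p)\|_1\le C\lambda^k\quad\text{when }p,\tilde p\text{ share their last }k\text{ samples.}\tag{1}$$

It is *regular* if its remote past $\bigcap_t\sigma(\theta_{\le t})$ is trivial.

**Lemma 1** (cf. [13]). *Suppose (1) holds and any two laws $g_t(\cdot\mid p)$, $g_t(\cdot\mid\tilde p)$ overlap in mass at least $c>0$. Then at most one process law has these kernels, and it is regular.*

*Proof.* Couple two runs maximally at each step. After $k$ consecutive agreements, the next step disagrees with probability at most $\min(1-c,C\lambda^k)$. The complements of these numbers have a positive product. Hence the runs eventually agree forever, uniformly in their starting time and pasts. For local $\varphi$, the oscillation of $\mathbb E[\varphi\mid\theta_{\le s}]$ therefore tends to zero as $s\to-\infty$. Both claims follow. ∎

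## III. Conceptualization of Causality and Problem Statement

### A. Conceptualization of Causality

The *record* is a pair of observed processes $(\hat\theta,\hat\psi)$.

**Definition 1 (Explanation).** An *explanation $\theta\to\psi$* is a process $\theta$, called the driver, jointly distributed with the record so that:

- **(E1)** $\hat\theta$ and $\hat\psi$ are conditionally independent given $\theta$;
- **(E2)** for every $t$, $\theta(t)$ and $\hat\psi_{<t}$ are conditionally independent given $\theta_{<t}$.

It is *delayed* if (E2) holds with $\hat\psi_{\le t}$. Its *sensor* is the conditional law of $\hat\theta$ given $\theta$. An explanation $\psi\to\theta$ is defined symmetrically, with its own driver $\psi$ and kernels $g'_t$.

This covers every system

$$x(t+1)=f(x(t),\theta(t),v(t)),\qquad \hat\psi(t)=h(x(t),v(t))$$

whose state is determined by the past inputs and whose latent input $v$ is independent of $(\theta,\hat\theta)$. The maps $f,h$, the state space and the law of $v$ are arbitrary. The output's sensor is absorbed in $h$ and $v$. These are noisy, delayed versions of full and partial causality in [1]. Feedback and latent common causes are excluded.

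**Definition 2 (Exponent).** An explanation has *exponent* $\alpha>0$ if there are $C\ge1$ and $\rho>1$ such that:

1. the driver satisfies (1) with $\lambda=\rho^{-\alpha}$;
2. every local $\varphi(\theta_I)$ has a bounded *decoder* $\hat\varphi(\hat\theta_I)$, meaning $\mathbb E[\hat\varphi\mid\theta]=\varphi$, with $\mathbb E|\hat\varphi|\le C\rho^{|I|}\|\varphi\|$.

For memoryless sensors, decoders are built one sample at a time. The second condition holds in these cases:

- a finite-valued driver with linearly independent emission laws, including additive Gaussian noise;
- a binary driver with flip probability $p\in(0,1/2)$, where $\rho=1/(1-2p)$;
- any driver whose reading is exact with probability $r\in(0,1)$ and is otherwise an independent outlier, where $\rho=(2-r)/r$ suffices.

With such a sensor, a Markov driver of finite order has every exponent.

### B. Problem Formulation

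*Can a record with dependent components have explanations in both directions?* If it can, no test can distinguish the two, however long the record.

Three trivial ambiguities must be excluded. The driver $\theta(t)=(\hat\theta(t),\hat\psi(t+1))$ explains any record, so sensors must not discard part of the driver. An i.i.d. sequence of pairs has instantaneous explanations both ways, so one explanation must be delayed. Two copies of a random constant explain each other, so one driver must be regular.

## IV. Causal Inference for Noisy Nonlinear Systems

### A. Above the Threshold

**Theorem 2 (The direction is determined).** *Suppose a record has a delayed explanation $\theta\to\psi$ with exponent $\alpha_1$ and an explanation $\psi\to\theta$ with exponent $\alpha_2$. Suppose one driver is regular. If*

$$\sqrt{\alpha_1}+\sqrt{\alpha_2}>1,$$

*then $\hat\theta$ and $\hat\psi$ are independent.*

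*Proof.* Index the explanations by $1,2$, and use a common constant $C$.

**Step 1: Pairing the two drivers.** For local $\varphi(\theta_I)$ and $\chi(\psi_{I'})$, put

$$Q(\varphi,\chi)=\mathbb E[\hat\varphi\hat\chi]=\mathbb E_1[\varphi\hat\chi]=\mathbb E_2[\hat\varphi\chi].$$

The equalities follow from (E1). They show that $Q$ is bilinear and independent of the choice of decoders. It need not be positive. Let $\Gamma(I,I')$ be the supremum of $|Q(\varphi,\chi)|$ over $\|\varphi\|,\|\chi\|\le1$. Then

$$\Gamma(I,I')\le C\min\big(\rho_1^{|I|},\rho_2^{|I'|}\big).\tag{2}$$

If one argument is local, the formulas for $Q$ allow the other to be any bounded function. By (E2),

$$\begin{aligned}Q(\varphi,\chi)&=Q(g_t\varphi,\chi)&&\text{for }\varphi(\theta_{\le t}),\ \chi(\psi_{\le t}),\\ Q(\varphi,\chi)&=Q(\varphi,g'_t\chi)&&\text{for }\varphi(\theta_{<t}),\ \chi(\psi_{\le t}).\end{aligned}\tag{3}$$

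We will show that $\Gamma$ is bounded.

**Step 2: A large value forces a larger one.** Suppose $t=\max I\ge\max I'$, and let $k=|I|$. Define $g_t^{K}$ by replacing all but the last $K$ past samples with a fixed symbol. Then

$$g_t\varphi=g_t^{k-1}\varphi+\sum_{K\ge k}(g_t^K-g_t^{K-1})\varphi$$

uniformly. Equations (1) and (3) give

$$\Gamma(I,I')\le\Gamma(I\setminus\{t\},I')+\sum_{K\ge k}C\lambda_1^{K-1}\Gamma([t-K,t-1],I').\tag{4}$$

If $\max I'>\max I$, the symmetric inequality holds.

Choose $0<\beta_i<\alpha_i$ with $\sqrt{\beta_1}+\sqrt{\beta_2}>1$. Choose $K_0$ so that

$$\sum_{i=1}^2\sum_{K>K_0}KC\lambda_i^{K-1}\rho_i^{\beta_iK}\le\tfrac12,$$

and put $\Gamma_*=2C\max_i\rho_i^{K_0}$.

Suppose $\Gamma(I,I')>\Gamma_*$. By (2), both windows are longer than $K_0$. Apply (4), or its mirror image, repeatedly to the leading term until one window has length $K_0$. That term is then at most $\Gamma_*/2$. Among the remaining terms, each $K>K_0$ occurs at most $K$ times on each side. Some remaining pair of windows must therefore satisfy

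$$\Gamma(\text{new pair})\ge\rho_i^{\beta_iK}\,\Gamma(I,I'),\tag{5}$$

since otherwise $\Gamma(I,I')\le\Gamma_*/2+\Gamma(I,I')/2$.

Call this a *jump on side $i$*. The new window on that side has length $K$, and the other window has not grown.

**Step 3: Jumps cannot continue forever.** If any value exceeds $\Gamma_*$, Step 2 gives an infinite sequence of jumps along which $\Gamma\to\infty$. By (2), both sides jump infinitely often.

Group the jumps into maximal runs on one side. Let $Y_n>0$ be $\log(\Gamma/C)$ at the end of run $n$. Suppose the last jump of this run is on side $i$ and has length $K$. That window does not grow during run $n+1$, so (2) gives $Y_{n+1}\le K\log\rho_i$. By (5),

$$Y_n\ge Y_{n-1}+\beta_iY_{n+1}.$$

With $q_n=Y_n/Y_{n+1}\in(0,1)$, this reads $\beta_i\le q_n(1-q_{n-1})$. Hence

$$2\sqrt{\beta_i}\le1+q_n-q_{n-1}.$$

The sides alternate, so averaging over $n$ gives $\sqrt{\beta_1}+\sqrt{\beta_2}\le1$. This contradiction proves $\Gamma\le\Gamma_*$.

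**Step 4: Boundedness implies independence.** Now $Q$ extends continuously to uniform limits of local functions in both arguments. By (1), the kernels preserve these limits, and (3) extends to them.

Take local $\varphi,\chi$ depending on times up to $t$. For $s<t$, put $\varphi_s=g_{s+1}\cdots g_t\varphi$ and $\chi_s=g'_{s+1}\cdots g'_t\chi$. Repeated use of (3) reduces each of

$$Q(\varphi,\chi),\qquad Q(\varphi_s,\chi),\qquad Q(\varphi,\chi_s)$$

to $Q(\varphi_s,\chi_s)$. As $s\to-\infty$, regularity makes either $\varphi_s$ or $\chi_s$ converge almost surely to its mean. Thus $Q(\varphi,\chi)=\mathbb E\hat\varphi\,\mathbb E\hat\chi$.

It follows that $\mathbb E_1[\hat\chi\mid\theta]$ is constant. By (E1), $\hat\chi$ is uncorrelated with every bounded function of $\hat\theta$. In the second explanation, this says that $\psi$ is independent of $\hat\theta$. Its condition (E1) then makes $\hat\psi$ independent of $\hat\theta$. ∎

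### B. Below the Threshold

**Theorem 3 (Noise can reverse the direction).** *Let $\alpha_1,\alpha_2>0$ satisfy $\sqrt{\alpha_1}+\sqrt{\alpha_2}<1$, and let $r_1,r_2\in(0,1)$. There is a stationary ergodic record with dependent $[0,1]$-valued components that has stationary delayed explanations in both directions, with exponents $\alpha_1,\alpha_2$. Both drivers are regular. Independently at each time, sensor $i$ is exact with probability $r_i$ and otherwise returns a uniform outlier.*

The idea is that each driver's past contains faint forecasts of its future, encoded in long parities. A mechanism can read them and imitate anticipation. Sensor noise almost erases the evidence, and what remains is repaired at a larger scale on the other side.

*Proof.* Enlarge both exponents slightly, keeping $\sigma=\sqrt{\alpha_1}+\sqrt{\alpha_2}<1$. Represent samples by their binary digits in the compact space $\{\pm1\}^{\mathbb N}$. All densities are relative to independent fair digits.

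A *monomial* is a finite product of digits. Sensor $i$ acts on densities by an operator $N_i$. It multiplies a monomial by $r_i^j$, where $j$ is the number of samples of that signal involved.

We build a formal series $\mathcal Q$ such that $N_2\mathcal Q$ and $N_1\mathcal Q$, computed termwise, are probability densities. They will describe $(\theta,\hat\psi)$ and $(\hat\theta,\psi)$. Both then give the record density $N_1N_2\mathcal Q$.

**Step 1: Scales.** Odd levels $n\ge1$ belong to $\theta$ and even levels $n\ge2$ to $\psi$. Extend $\alpha_n,r_n$ with period two. Put

$$\xi_0=1,\qquad \xi_n=\frac{\sigma\xi_{n-1}}{\sqrt{\alpha_n}}\ \ (n\ge0),\qquad k_n=\Big\lceil\frac{\xi_n}{\log(1/r_n)}\Big\rceil.$$

The $\xi_n$ grow geometrically, and $\alpha_n\xi_n=\sigma^2(\xi_{n-1}-\xi_{n-2})$. Therefore

$$\sum_{m=1}^n\alpha_m\xi_m\le\sigma^2\xi_{n-1}.\tag{6}$$

Set $L_n=n+2$. Fix constants in the following order:

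- $0<\delta<\min_i\alpha_i$ with $\sigma^2+\delta\max_n(\xi_n/\xi_{n-1})<1$;
- $A\ge1$ such that $R_n:=A\xi_n\ge k_n+L_n^2$ for all $n$;
- $0<\varepsilon\le1/2$ with $9A\varepsilon\le\delta/2$, and then $\eta>0$ with $\eta(9A+2/\varepsilon)\le\delta/2$;
- an arbitrarily small $\gamma\in(0,1)$ with

$$\sum_{\ell\ge1}e^{-\eta\ell/2}\big((1+\gamma)^\ell-1\big)\le1-e^{-\eta/2}.\tag{7}$$

**Step 2: Drivers.** We describe the $\theta$ side. The other is identical, with primes.

The first digit $b(t)$ of $\theta(t)$ is the *public sign* born at $t$. It has level $0$. A *sign of level $n$ born at $t$* is a product of $k_n$ digits, one from each sample in $(t-k_n,t]$. Different signs use disjoint digits, allocated in a shift-invariant way. Under fair digits, the signs born at $t$ are thus independent and fair given the earlier samples.

Call a sign *low for $n$* if it is public or its level $m$ satisfies $L_m^2<L_n$. For every $t$ and every sign $y$ that is low for $n$ and born in $(t-L_n,t]$, create a sign $\operatorname{key}_{n,t}(y)$ of level $n$, born at $t-L_n^2$. These are all the nonpublic signs. Call

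$$y\operatorname{key}_{n,t}(y)$$

a *link of level $n$ and index $t$*. By induction on the level, every product of signs is uniquely a product of distinct public signs and links.

Let $\nu_n$ count the level-$n$ signs born at one time. Then $\nu_n=L_n\sum_{m\text{ low for }n}\nu_m$. This gives $\sum_{m\le n}\nu_m\le(n+3)!$. Since low levels are $O(\sqrt n)$, it also gives $\nu_n=e^{o(n)}=o(\xi_n)$.

For a set $\kappa$ of the above signs $y$, let $w_{n,t,\kappa}$ be the product of their links. Define

$$g_t=1+\sum_{n\text{ odd}}a_n\sum_\kappa w_{n,t,\kappa},\qquad a_n=\zeta\,2^{-\nu_n}e^{-\alpha_n\xi_n},$$

where $\kappa$ must contain a sign born at $t$. Call the nonconstant summands *driver terms*. Choose $\zeta\in(0,1)$ with $\zeta\sum_{n\ge1} e^{-(\alpha_n-\delta)\xi_n}\le\gamma/4$.

Then $g_t$ is a continuous conditional density with $|g_t-1|\le\gamma$. Its level-$n$ terms reach back at most $k_n+L_n^2$ samples. Hence it has memory rate $r_1^{\alpha}$ for every $\alpha<\alpha_1$, and Lemma 1 applies.

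On $k$ samples, $N_1^{-1}$ has $L^2$ norm $r_1^{-k}$, and the sensed driver has density at most $(1+\gamma)^k$. We may therefore take $\rho_1=(1+\gamma)/r_1$. For small $\gamma$, both sides attain the exponents originally prescribed.

**Step 3: Steering from the past.** Fix $\tau$ and put $s_n=\tau-n-1$. A monomial is *admissible* if it is a product of public signs born by $\tau$ and links of index at most $\tau$. Its *last birth* is the latest birth time of its signs. A function is *settled at $s$* if it equals $Fg_{s+1}\cdots g_\tau$, with $F$ depending only on samples up to $s$.

Fix a level $n$, and write $s=s_n$ and $J=(s,\tau]$. An admissible monomial is *$n$-heavy* if it contains a link of level at least $n$ with index in $J$. Otherwise it is *light*. In a light monomial, every sign born in $J$ is low for $n$. Indeed, such a sign is public, or low for a smaller level, or a key with $L_m^2<n+1$.

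For admissible $M$ with last birth $t_0\in J$, we construct a series $S_nM$ with these properties:

- **(P1)** $M-S_nM$ is settled at $s_n$.
- **(P2)** Every term of $S_nM$ is admissible and $n$-heavy, with last birth in $[s_n,\tau]$.

If $M$ is heavy, take $S_nM=M$. Otherwise let $g_t^\circ$ be $g_t$ with the levels $\ge n$ removed, and set

$$D_{t_0}=\frac{M}{\prod_{s<u<t_0}g_u^\circ},\qquad D_t=\frac{M(1-g_t^\circ)}{\prod_{s<u<t}g_u^\circ}\quad(t_0<t\le\tau).$$

Telescoping gives

$$M=\sum_tD_t\prod_{u\in J\setminus\{t\}}g_u^\circ.\tag{8}$$

Expand the denominators geometrically. Each monomial $\tilde M$ of $D_t$ is light and has last birth $t$. Let $\kappa$ consist of its signs born in $J$, together with $b(s)$ if $b(s)$ is not among its signs. Replace $\tilde M$ by $a_n^{-1}\tilde Mw_{n,t,\kappa}$, which has last birth exactly $s$. Let $F$ be the sum over $t$ of the resulting series.

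Consider a term of $F\prod_{u\in J}g_u$. It is light exactly when the matching driver term $a_nw_{n,t,\kappa}$ is chosen at $t$ and summands of $g_u^\circ$ are chosen elsewhere. By (8), the light terms sum to $M$. Define $S_nM$ as minus the sum of the heavy terms. This gives (P1). It also gives (P2), because the latest chosen driver term, if there is one, determines the last birth.

Give every chosen driver term of level $m$ an extra weight $e^{\delta\xi_m}$. Each kernel and each $1/g_u^\circ$ has weighted absolute coefficient sum at most $2$. The weighted sum for $S_nM$ is therefore at most

$$(n+1)4^{n+1}/a_n.\tag{9}$$

Finally, the multipliers applied to $M$ depend only on its signs born in $[s,\tau]$ and its links with index in $J$.

**Step 4: Cascades.** Let $M(\theta)$ and $M'(\psi)$ be admissible for $\tau-2$. Extend $S_n$ linearly and put

$$W_{-1}=Mb(\tau),\qquad W_0=M'b'(\tau-1)g'_\tau,\qquad W_n=S_nW_{n-2},$$

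$$z_n=(-1)^nW_nW_{n-1}\quad(n\ge0).$$

Then

$$z_{n-1}+z_n=(-1)^{n-1}(W_{n-2}-W_n)\,W_{n-1}.\tag{10}$$

The first factor is settled at $s_n$. The second lives on the other side, and all its terms have last birth after $s_n$. The single term $z_0$ has the same form, with $W_0$ settled at $s_0$.

Fix a horizon $T$ and a small amplitude $\omega>0$. Starting from $1$, pass through the times $1,\dots,T$, making either of two moves:

- multiply by one summand of $g_tg'_t$;
- use two times $\tau-1,\tau$ to replace the current monomial $MM'$ by one term of $\omega z_n$.

The second move is a *cascade of order $n$ at $\tau$*. It has a *waiting period* $(\tau,\tau+\lceil\xi_n/\varepsilon\rceil]$, and the next cascade may be at its endpoint or later. A complete list of choices is a *diagram*. Let $\mathcal Q$ be the formal sum of all diagrams.

**Step 5: Noise damps every cascade.** The *items* of a diagram are its cascades and all its chosen driver terms, including those chosen inside cascades. An item of level or order $n$ at time $t$ has *core* $[t-4R_n,t+4R_n]\cap\mathbb Z$. All digits it contributes lie in its core. Each link of level $m$ and index $t$ comes from an item whose core contains $[t-3R_m,t+3R_m]\cap\mathbb Z$.

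Call a cascade *covered* if another item's core contains its waiting period. Waiting periods are disjoint, so

$$\sum_{\text{covered}}\xi_n\le\varepsilon\sum_{\text{items}}|\text{core}|.\tag{11}$$

If a later cascade's core contains $\tau$, it covers the cascade at $\tau$. Hence the left halves of the cores of uncovered cascades are disjoint.

Fix a sensor $i$ and an uncovered cascade at $\tau$ of large order $n$. Let $j\in\{n-1,n\}$ be the level on side $i$. By (P2), the cascade leaves a link of level $m\ge j$ and index $t\in(s_j,\tau]$. Later moves use only indices after $\tau$, so this link survives.

By geometric growth, there is a constant $c\ge2$ with the following property: any link of level $m'\ge n+c$ and index within $2L_{m'}$ of $\tau$ comes from an item that covers the cascade. Thus $m<n+c$.

The key of the surviving link is not cancelled either. A cancelling link would have $L_{m'}>L_m^2$ and index within $L_{m'}$ of $t$. For large $n$, its item would cover the cascade.

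For large $n$, this key involves at least $k_j$ samples in the left half of the cascade's core. The sensor therefore contributes a factor $r_i^{k_j}\le e^{-\xi_{n-1}}$. These factors multiply over uncovered cascades.

Let an item's *span* be its core together with its waiting period, if any. Use (11) for covered cascades and a constant $C_0$ for small orders. A diagram with coefficient $a$ then satisfies

$$\|N_i(\text{diagram})\|\,e^{\eta\sum|\text{span}|}\le|a|\prod_{\text{items}}e^{\delta\xi_n}\prod_{\text{cascades}}C_0e^{-\xi_{n-1}}.\tag{12}$$

Call the right side its weight. By (6) and (9), all choices for a cascade of order $n$ have total weight at most

$$\omega\exp\big(-(1-\sigma^2)\xi_{n-1}+\delta\xi_n+o(\xi_n)\big),$$

whatever the earlier choices were. This is summable in $n$. Fix $\omega$, independently of $T$, so that the sum is at most $\gamma/4$. The nontrivial choices at any one time then have total weight at most $\gamma$. In particular, both series $N_i\mathcal Q$ converge absolutely.

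**Step 6: Positivity.** Group a diagram's items into connected components by intersection of spans. The components occupy disjoint windows. By the last observation of Step 3, the choices in one component do not depend on the others. Conversely, connected diagrams on disjoint windows combine into a unique diagram. The sensor acts separately on disjoint windows, so

$$N_i\mathcal Q=\sum_{\{I_1,\dots,I_l\}\text{ disjoint}}B_{I_1}\cdots B_{I_l},$$

where $B_I$ sums the sensed connected diagrams occupying $I$. By (12),

$$\|B_I\|\le e^{-\eta|I|}\big((1+\gamma)^{|I|}-1\big).$$

Let $Z_t$ be the sum restricted to windows in $[-H,t]$, with $Z_{-H-1}=1$. Then

$$Z_t=Z_{t-1}+\sum_{\ell=1}^{t+H+1}B_{(t-\ell,t]}Z_{t-\ell}.$$

Induction and (7) give $Z_t\ge e^{-\eta/2}Z_{t-1}>0$ pointwise. Letting $H,t\to\infty$ proves $N_i\mathcal Q\ge0$.

**Step 7: Both explanations hold.** For $P=N_2\mathcal Q$ and $1\le t\le T$, we claim that

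$$\int\big(f(\theta(t))-g_tf\big)\,\Phi(\theta_{<t},\hat\psi_{\le t})\,P=0\tag{13}$$

for all bounded $f,\Phi$. The diagrams without cascades sum to $\prod_{u=1}^Tg_ug'_u$, whose contribution has mass one and satisfies (13).

Group the other diagrams by the time $\tau$ of their last cascade and by all earlier choices. Each group is a multiple of

$$\sum_{n\ge0}z_n\prod_{\tau<u\le T}g_ug'_u,$$

and each summand has mass zero. Pair the terms as $(z_0+z_1)+(z_2+z_3)+\cdots$ and use (10). If $t>s_n$, the settled $\theta$ factor makes the integral vanish. If $t\le s_n$, the other factor integrates to zero against every function of $\hat\psi_{\le t}$. This proves (13).

The pairing $z_0+(z_1+z_2)+\cdots$ proves the symmetric identity for $N_1\mathcal Q$.

To see dependence, use the factorization into public signs and links. Public factors enter only through $W_{-1}$ and $W_0$. So the monomial $b(\tau)b'(\tau-1)$ can arise only from a single cascade at $\tau$. Its order must be zero, since otherwise a heavy link survives. The remaining product of kernels has mean one, so the coefficient is exactly $\omega$. Neither public sign occurs alone. For $2\le\tau\le T$, the two recorded digits therefore have mean zero and correlation $\omega r_1r_2>0$.

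**Step 8: Stationarity and ergodicity.** Average both laws over the shifts $1,\dots,T$, and take weak limits along a common subsequence $T\to\infty$. The limits are stationary. The kernels are continuous and the sensors are weakly continuous. Hence (13), its mirror image, the equality of record laws and the correlation all persist. Generating the sensor noise independently gives (E1), and (13) gives delayed (E2).

Invariant events are measurable with respect to the past, up to null sets. Thus (13) and its mirror image hold in almost every ergodic component of the respective laws. Independent memoryless noise preserves ergodicity, so almost every ergodic component of the record has both explanations. Lemma 1 fixes their marginals. Choose a component with nonzero correlation. ∎

### C. Cases Without a Noise Threshold

A stationary record has *finite order* if the bilinear form $\mathbb E[FG]$, with $F$ local in times $\le0$ and $G$ local in times $>0$, has finite rank. This Hankel-rank condition holds for the output of every finite-state hidden Markov model.

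**Theorem 4 (Finite order).** *In Theorem 2, suppose both explanations are stationary, with finite-valued drivers and memoryless sensors. If the record has finite order, the conclusion holds for all $\alpha_1,\alpha_2>0$.*

*Proof.* By Step 4 of Theorem 2, it suffices to bound $\Gamma_k=\Gamma([1,k],[1,k])$. Regard $Q$ as a function on words of symbol pairs, and put $Q_w(u)=Q(wu)$. Decoders of words factor over time, so the $Q_w$ span a finite-dimensional space $\mathcal V$. Choose a basis $Q_{w_1},\dots,Q_{w_d}$ with $|w_j|\le c$.

Let $U_k$ be the supremum of $|Q_{w_j}(\varphi,\chi)|$ over $j$ and over functions of $k$ samples bounded by one. Multiplying by indicators gives $U_k\le\Gamma_{k+c}$. Splitting off the first symbol pair gives $U_{k+1}=O(U_k)$. Consequently $U_k=O(\Gamma_{k-1})$.

Now let $\chi$ depend on $[1,k]$, while a local $\varphi$ may also depend on earlier times. In the first explanation, condition on the earlier driver word. The resulting conditional form lies in $\mathcal V$. Its value on any fixed word is bounded by the norm of a fixed decoder, whatever the conditioning word. Finitely many such values are coordinates on $\mathcal V$. Its basis coefficients are therefore uniformly bounded, and

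$$|Q(\varphi,\chi)|=O(U_k)\|\varphi\|\|\chi\|.$$

This extends to uniform limits of $\varphi$ and holds with the sides exchanged.

Apply both identities (3) at time $k$, truncating each kernel to $k-1$ past samples. With $\lambda=\max_i\lambda_i$,

$$\Gamma_k\le\Gamma_{k-1}+O(\lambda^kU_k)\le\big(1+O(\lambda^k)\big)\Gamma_{k-1}.$$

Thus $\Gamma_k$ is bounded. ∎

The next result places no condition on the rival driver. Call a sensor *injective* if, on every window, the law of its readings depends only on the driver in that window, through a kernel that is one-to-one on finite signed measures. Independent additive Gaussian noise of any covariance is an example.

**Theorem 5 (Arbitrary rival drivers).** *Suppose a record has a delayed explanation $\theta\to\psi$ with a regular driver, and one of the following holds:*

*(a) The explanation has an exponent greater than one.*

*(b) The driver is Euclidean-valued, each sample has a finite exponential moment, and*
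$$\theta(t)=F(\theta(t-1),\dots,\theta(t-\ell))+e(t),$$
*with $F$ polynomial and $e(t)$ independent of $\theta_{<t}$. The noise $\hat\theta-\theta$ is independent of $\theta$ and has moments of all orders.*

*If the record also has an explanation $\psi\to\theta$ with an injective sensor, its components are independent.*

*Proof.* Let $\varphi$ depend on a window ending at $t$. Take it bounded in case (a) and polynomial in case (b). Then $m=\varphi-g_t\varphi$ has an integrable decoder $\hat m(\hat\theta_{\le t})$. In case (a), decode the series preceding (4) termwise; this converges in $L^1$ because $\lambda\rho<1$. In case (b), $m$ is a polynomial. Averaging over additive noise is invertible on polynomials, since it changes only terms of lower degree.

By (E1) and delayed (E2), $\hat m$ is orthogonal to all bounded functions of $\hat\psi_{\le t}$. In the rival explanation, (E2) makes $f=\mathbb E_2[\hat m\mid\psi]$ a function of $\psi_{\le t}$. On every window ending by $t$, the rival sensor annihilates the signed law of $\psi$ weighted by $f$. Injectivity gives $f=0$.

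Hence $\mathbb E_1[mv]=\mathbb E[\hat mv]=0$ for every bounded $v(\hat\psi)$. The functions $\varphi$ are dense in $L^2(\theta_{\le t})$, by the exponential moments in case (b). Therefore $\mathbb E_1[v\mid\theta_{\le t}]$ does not depend on $t$. Regularity makes it constant. Thus $\hat\psi$ is independent of $\theta$, and by (E1) also of $\hat\theta$. ∎

### D. A Consistent Test

Fix finite alphabets and constants $C\ge1$, $\lambda<1<\rho$. Let $\mathcal F$ be the set of record laws having a stationary delayed explanation $\theta\to\psi$ that satisfies (1), with a memoryless sensor admitting a linear one-sample decoder of norm at most $\rho$. Define $\mathcal R$ likewise for $\psi\to\theta$.

**Definition 3 (Noisy BeCaus test).** Given $T$ samples, let $\hat P_L$ be the empirical distribution of the columns of their depth-$L$ Hankel matrix. For a law $P$ with window marginals $P_L$, define its misfit as $\sum_{L\le T}2^{-L}\|\hat P_L-P_L\|_1$. Report the direction whose class, $\mathcal F$ or $\mathcal R$, has the smaller infimum of misfits.

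**Corollary 6.** *Let $\lambda^4\rho<1$. Suppose an ergodic record with dependent components is generated by an explanation in either class with a regular driver. Almost surely, the test reports its direction for all sufficiently large $T$.*

*Proof.* Both classes are weakly closed. Along a subsequence, the joint laws, sensors and decoders converge, and the kernels converge uniformly by (1) and Arzelà–Ascoli. Identity (13) passes to the limit. By Theorem 2, the true law lies outside the wrong class and hence at positive distance from it. Its own misfit tends to zero by the ergodic theorem. ∎

## V. Comparisons with Granger Causality and Further Discussions

### A. Comparing with Granger Causality via Examples

**Example 1.** Let $\theta$ be a stationary $\pm1$ Markov chain with $\mathbb E[\theta(t+1)\mid\theta(t)]=c\,\theta(t)$, where $0<c<1$. Let $\hat\psi(t)=\theta(t-1)$. Obtain $\hat\theta$ by multiplying $\theta$ by independent signs of mean $r>0$. As $r\to0$, Bayes' rule gives

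$$\mathbb E[\theta(t)\mid\hat\theta_{\le t},\hat\psi_{\le t}]=c\,\theta(t-1)+r(1-c^2)\hat\theta(t)+O(r^2),$$

whereas $\mathbb E[\theta(t)\mid\hat\theta_{\le t}]=O(r)$.

The relative reduction in prediction variance is thus $r^2(1-c^2)+O(r^3)$ in the true direction and $r^2c^4+O(r^3)$ in the false one. For $c=0.9$ and small $r$, the false Granger effect is more than three times the true one. Yet Theorem 5(a) excludes every reverse explanation with an injective sensor, for every $r>0$.

**Example 2.** Suppose the drivers are binary and regular, and their sensors flip each reading independently with probability at most $0.1$. Then $\rho=1.25$. Theorem 2 determines the direction of a dependent record whenever the drivers' memory rates are at most $0.945$, whatever the delayed mechanism.

### B. Scope of the Results

The critical curve $\sqrt{\alpha_1}+\sqrt{\alpha_2}=1$ is not decided. Sharpness is proved over general signal spaces, so a fixed finite alphabet might admit a better constant. Additive Gaussian noise on a continuous-valued driver falls outside Definition 2 and is covered only through Theorem 5. Corollary 6 gives neither a sample bound nor an efficient algorithm.

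## VI. Conclusion and Discussion

For delayed mechanisms with independent latent inputs, regular drivers with fading memory and decodable sensors, the curve $\sqrt{\alpha_1}+\sqrt{\alpha_2}=1$ separates two regimes. Above it, the law of a dependent record determines the mechanistic direction, even when Granger's comparison favors the wrong one. Below it, opposite mechanisms can produce identical stationary laws. Finite-sample rates near the threshold, and extensions to feedback and latent common causes, remain open.
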